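# Worst-Case Accuracy of Pairwise Likelihood for Confirmatory Factor Analysis of Many Short Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling item pairs makes it feasible to fit dozens of short scales jointly by pairwise likelihood. We ask what the joint fit does to the accuracy of the loadings. We consider a correctly specified ordinal probit model with $q$ factors, simple structure, a fixed number (at least three) of items per factor, and thresholds and positive loadings in fixed compact sets. With $n$ respondents, fitting each scale alone gives a mean squared error of order $1/n$. For the global maximiser of the pairwise likelihood, we prove that the worst-case error has exact order $\min\{1,q/n\}$. If the latent correlations are estimated without a definiteness constraint and the true correlation matrix has eigenvalues at most $L$, the exact order is $\min\{1,L/n+q^2/n^2\}$. Imposing the constraint can raise the error to order $q/n$ even when $L=2$, if the true matrix is nearly singular and $q/n$ is small. A change in the sampling scheme removes these losses. When within-scale pairs are oversampled so as to receive a fraction $\alpha$ of the draws, the maximiser of the implied objective has worst-case error of exact order $\min\{1,1/(n\alpha)\}$. The choice $\alpha=1/2$ attains the minimax rate for every $q$.

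**Keywords:** Item factor analysis, composite likelihood, incidental parameters, minimax rate, pair sampling

## 1 Introduction

Many psychological inventories are collections of short scales. Each scale has a handful of ordinal items and measures one construct, and the inventory is long because the constructs are many. The personality inventory of Johnson (2014), for example, measures thirty facets with four items each. Confirmatory factor analysis describes such data with one factor per scale and an unrestricted matrix of factor correlations.

The full likelihood of this model involves high-dimensional integrals, so estimation usually relies on bivariate margins (Muthén, 1984). Pairwise likelihood is a prominent method of this kind, and it performs well in simulations with few factors (Katsikatsou, Moustaki, Yang-Wallentin, and Jöreskog, 2012). Alfonzetti, Bellio, Chen, and Moustaki (2025) extend its reach with a stochastic gradient algorithm that draws a few pairs uniformly at each iteration; see also Alfonzetti et al. (2023) and, for an earlier use of sampled pairs, Papageorgiou and Moustaki (2019). They also constrain the latent correlation matrix to be positive definite, and they fit all thirty facets of Johnson's inventory at once.

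That application raises a statistical question. Only 180 of its 7,140 pairs join two items of the same scale, yet those pairs alone identify every loading. Do the remaining pairs help, and if they can do harm, how much?

It is known that adding components to a composite likelihood may lower its efficiency (Xu, Reid, and Xu, 2016), and that pairwise likelihood can behave poorly as the dimension grows (Cox and Reid, 2004). Pairs are often down-weighted or dropped in clustered and serial data (Joe and Lee, 2009; Davis and Yau, 2011). Separate fitting of measurement models has been recommended for protection against misspecification and for stability in small samples (Burt, 1976; Rosseel and Loh, 2024). High-dimensional error bounds for confirmatory models, however, concern joint maximum likelihood with a fixed number of factors and a growing number of items (Chen, Li, and Zhang, 2020; Cui and Xu, 2026). We know of no matching upper and lower bounds for pairwise likelihood when the scales stay short and their number grows.

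This paper gives such bounds, for all sample sizes and all numbers of factors. They hold for global maximisers in a correctly specified simple-structure model with bounded item parameters and positive loadings. In the worst case, the joint fit estimates the loadings as if the sample size were $n/q$. We identify three separate causes: scales weakly correlated with a large cluster of other scales, the many estimated correlations, and the definiteness constraint. All three are removed by giving half of the draws to within-scale pairs, which leaves the cost of an iteration unchanged.

Section 2 introduces the model and the estimators. Section 3 states the results, Section 4 gives a numerical example with the dimensions of the personality inventory, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Problem Setting

### 2.1 A Factor Model for Many Short Scales

There are $q\ge2$ scales with $r\ge3$ items each, so that $p=rq$. Every item has $m\ge2$ ordered categories. For item $i$ of scale $k$,

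$$Y_i=c\iff\tau^{(i)}_{c-1}\le Y_i^*<\tau^{(i)}_c,\qquad Y_i^*=\lambda_i\xi_k+\delta_i. \tag{1}$$

Here $\tau_0^{(i)}=-\infty$ and $\tau_m^{(i)}=\infty$. The factors follow $\boldsymbol\xi\sim\mathcal N_q(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{kl})$ is a positive definite correlation matrix. The errors $\delta_i\sim\mathcal N(0,1-\lambda_i^2)$ are independent of each other and of $\boldsymbol\xi$. We write $\boldsymbol\lambda_k\in\mathbb R^r$ for the loadings of scale $k$, $\boldsymbol\tau_i$ for the finite thresholds of item $i$, and $\boldsymbol\theta$ for all the parameters. The data are $n\ge1$ independent response vectors.

Loadings are estimated within an interval $[\underline\lambda,\bar\lambda]\subset(0,1)$. Their true values lie in the non-degenerate interval $[\underline\lambda+\kappa,\bar\lambda-\kappa]$, where $\kappa>0$. True and estimated threshold vectors lie in a compact convex set $\mathcal T$ of strictly increasing vectors.

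### 2.2 Pair Sampling and the Pairwise Likelihood

Let $f_{ij}$ be the table of relative frequencies for items $i$ and $j$. Let $\pi(\boldsymbol\tau,\boldsymbol\tau',\rho)$ be the table obtained by cutting a standard bivariate normal vector with correlation $\rho$ at the given thresholds, and put

$$\psi_{ij}(\boldsymbol\tau,\boldsymbol\tau',\rho)=\sum_{c,c'}f_{ij}(c,c')\log\pi_{cc'}(\boldsymbol\tau,\boldsymbol\tau',\rho).$$

The model gives $\rho_{ij}=\lambda_i\lambda_j\sigma_{kl}$ for items in scales $k$ and $l$. For $0<w\le1$, define

$$\mathrm{pl}_w(\boldsymbol\theta)=\sum_{\substack{i<j\\ \text{same scale}}}\psi_{ij}(\boldsymbol\tau_i,\boldsymbol\tau_j,\rho_{ij})+w\sum_{\substack{i<j\\ \text{different scales}}}\psi_{ij}(\boldsymbol\tau_i,\boldsymbol\tau_j,\rho_{ij}). \tag{2}$$

The usual pairwise likelihood has $w=1$.

The weight corresponds to a sampling scheme. Suppose that each draw is a uniformly chosen within-scale pair with probability $\alpha$, and a uniformly chosen between-scale pair otherwise. If the gradient of the drawn term is used without reweighting, its expectation is proportional to $\nabla\mathrm{pl}_w$, where

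$$\frac1\alpha=1+\frac{r(q-1)}{r-1}\,w. \tag{3}$$

Uniform sampling, as in Alfonzetti et al. (2025), has $\alpha=(r-1)/(p-1)$. Larger values of $\alpha$ give $w<1$.

We study two measurable global maximisers of (2).

- The **PML** estimator maximises over positive semidefinite correlation matrices. This set is the closure of the one used by Alfonzetti et al. (2025).
- The **UPML** estimator drops the definiteness constraint, as in Katsikatsou et al. (2012). It requires only $|\sigma_{kl}|\le\bar\sigma$, for a fixed $\bar\sigma\in(1,\bar\lambda^{-2})$ that keeps all tables well defined.

Accuracy is measured by

$$\mathcal E=\frac1q\sum_{k=1}^qE|\hat{\boldsymbol\lambda}_k-\boldsymbol\lambda_k|^2,\qquad \mathcal R(L)=\sup\mathcal E. \tag{4}$$

The supremum is over all admissible true item parameters and all $\boldsymbol\Sigma$ whose largest eigenvalue is at most $L$, where $1\le L\le q$. Thus $L=1$ means independent factors, and $L=q$ imposes no restriction.

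Throughout, positive constants $c,C,c_0,C_0$ depend only on $r,m,\underline\lambda,\bar\lambda,\kappa,\bar\sigma$ and $\mathcal T$. They do not depend on $n,q,w$ or $L$. We write $A\asymp B$ when $cB\le A\le CB$.

## 3 Accuracy of the Estimated Loadings

The benchmark is the rate $1/n$. Fitting each scale alone gives $\mathcal E\le C/n$ whatever $\boldsymbol\Sigma$ is, and every estimator has $\mathcal R(1)\ge c/n$ (Appendix A.1). The first result gives the price of the joint fit.

**Theorem 1.** *In the setting of Section 2, both PML and UPML satisfy*

$$\mathcal R(q)\asymp\min\Big\{1,\frac{1+wq}{n}\Big\}\asymp\min\Big\{1,\frac1{n\alpha}\Big\}. \tag{5}$$

*If $n\ge C_0$ and $wq\ge C_0$, there is a correlation matrix of the form $\sigma_{kl}=b_kb_l$, $k\ne l$, at which $\mathcal E$ has this order for all admissible item parameters.*

Under uniform sampling the worst-case error is therefore of order $\min\{1,q/n\}$, and it tends to zero if and only if $q/n\to0$. The worst case is an ordinary second-order factor model.

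For intuition, take $w=1$. Items from other scales act as instruments for the ratios of the loadings in a given scale, a viewpoint that goes back at least to Hägglund (1982). Suppose the scale has correlation about $a$ with each of the others. The between-scale pairs then add curvature of order $qa^2$. If the other scales are correlated among themselves, the sampling errors of these pairs do not cancel, and they add noise of order $qa/\sqrt n$. The resulting error is of order $qa/\{(1+qa^2)\sqrt n\}$, which peaks at $a=q^{-1/2}$.

Equation (5) also identifies the remedy. The optimal rate is retained exactly when $\alpha$ stays away from zero.

**Corollary 1.** *In the setting of Section 2, let $\alpha=1/2$. For both PML and UPML, the average mean squared errors of the loadings, of the thresholds and of the latent correlations are each at most $C/n$, for every $q$ and every $\boldsymbol\Sigma$.*

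One might hope that the loss disappears when there is no large cluster of correlated factors. For the unconstrained estimator this is only partly so.

**Theorem 2.** *In the setting of Section 2, for every $1\le L\le q$, UPML satisfies*

$$\mathcal R(L)\asymp\min\Big\{1,\ \frac{1+wL}{n}+\Big(\frac{wq}{n}\Big)^2\Big\}. \tag{6}$$

The term $wL/n$ comes from the mechanism just described. The last term is an incidental parameter effect (Neyman and Scott, 1948), analogous to the bias caused by many instruments (Bekker, 1994). Each scale takes part in $q-1$ estimated correlations, and the fit tilts its loadings so that those correlations can absorb more sampling noise.

This term is of order $n^{-2}$ for fixed $q$, so the usual sandwich covariance matrix (Varin, Reid, and Firth, 2011) does not show it. It is present even with independent factors. Under uniform sampling, UPML keeps the worst-case rate $1/n$ as $n\to\infty$ if and only if $L=O(1)$ and $q=O(\sqrt n)$.

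Theorem 2 fails for the constrained estimator, although the true matrix satisfies the constraint.

**Theorem 3.** *In the setting of Section 2, let $w=1$ and $C_0\le q\le c_0n$. Suppose the factors form $\lfloor q/2\rfloor$ disjoint couples with correlation $1-\varepsilon$, where $0<\varepsilon\le c_0\sqrt{q/n}$, and all other correlations are zero. Then, for all admissible item parameters,*

$$\mathcal E_{\mathrm{PML}}\asymp\frac qn,\qquad \mathcal E_{\mathrm{UPML}}\le C\Big(\frac1n+\frac{q^2}{n^2}\Big). \tag{7}$$

At these parameter values, the constraint multiplies the error by at least $c\min\{q,n/q\}$. This factor is of order $\sqrt n$ when $q\asymp\sqrt n$.

The intuition is that $\boldsymbol\Sigma$ has many nearly null directions, in which sampling noise creates negative eigenvalues of size $\sqrt{q/n}$. The fit can accommodate them by enlarging the loadings and shrinking the correlations. Only the within-scale pairs resist this move, and under uniform sampling they carry little weight.

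## 4 A Numerical Illustration

The theorems leave constants unspecified, so we show that the loss can be material at a realistic size. Take $q=30$ scales of $r=4$ binary items, with all thresholds equal to zero and all loadings equal to $1/\sqrt2$. The first factor has correlation $0.15$ with every other factor, and all remaining correlations are $0.5$. All parameters are estimated freely. These values are illustrative and are not estimates from the personality data.

Table 1 reports the asymptotic variance of $\sqrt n(\hat\lambda_1-\hat\lambda_2)$ for two items of the first scale. The entries are derived analytically in Appendix C.

*Table 1: Asymptotic variance of a loading contrast in the first scale.*

| Fit | $\alpha$ | Variance |
|---|---|---|
| First scale alone | – | $3\pi^2/10\approx2.96$ |
| All scales, uniform sampling | $3/119$ | more than $11.4$ |
| All scales, half of the draws within scales | $1/2$ | less than $2.94$ |

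For this contrast, the usual pairwise likelihood on all 120 items needs more than 3.8 times as many respondents as the fit to four items. With $\alpha=1/2$, the other 116 items yield a small gain.

## 5 Conclusions

In an inventory of many short scales, the distribution used to sample pairs determines the statistical accuracy of the target estimator. The worst-case effective sample size for the loadings is of order $n\alpha$. Uniform sampling makes $\alpha$ of order $1/q$, whereas $\alpha=1/2$ gives the minimax rate and still returns a positive semidefinite correlation matrix.

The results have three limitations. They concern global maximisers, so the error of a finite run of a stochastic algorithm is a separate matter. They give worst-case orders, and do not imply that $\alpha=1/2$ improves on uniform sampling at every parameter value. Finally, they assume correct specification and simple structure. Cross-loadings, data-driven choices of $\alpha$, and the error of PML when the eigenvalues of $\boldsymbol\Sigma$ are bounded both above and away from zero remain to be studied.

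## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2023). When composite likelihood meets stochastic approximation. *arXiv:2310.04165*.

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2025). Pairwise stochastic approximation for confirmatory factor analysis of categorical data. *British Journal of Mathematical and Statistical Psychology 78*.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica 62*, 657–681.

Burt, R. S. (1976). Interpretational confounding of unobserved variables in structural equation models. *Sociological Methods & Research 5*, 3–52.

Chen, Y., X. Li, and S. Zhang (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. *Journal of the American Statistical Association 115*, 1756–1770.

Cox, D. R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika 91*, 729–737.

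Cui, C. and G. Xu (2026). Statistical analysis of block structured latent variable models. *arXiv:2608.10328*.

Davis, R. A. and C. Y. Yau (2011). Comments on pairwise likelihood in time series models. *Statistica Sinica 21*, 255–277.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Hägglund, G. (1982). Factor analysis by instrumental variables methods. *Psychometrika 47*, 209–222.

Joe, H. and Y. Lee (2009). On weighting of bivariate margins in pairwise likelihood. *Journal of Multivariate Analysis 100*, 670–685.

Johnson, J. A. (2014). Measuring thirty facets of the five factor model with a 120-item public domain inventory: development of the IPIP-NEO-120. *Journal of Research in Personality 51*, 78–89.

Katsikatsou, M., I. Moustaki, F. Yang-Wallentin, and K. G. Jöreskog (2012). Pairwise likelihood estimation for factor analysis models with ordinal data. *Computational Statistics and Data Analysis 56*, 4243–4258.

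Muthén, B. (1984). A general structural equation model with dichotomous, ordered categorical, and continuous latent variable indicators. *Psychometrika 49*, 115–132.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Papageorgiou, I. and I. Moustaki (2019). Sampling of pairs in pairwise likelihood estimation for latent variable models with categorical observed variables. *Statistics and Computing 29*, 351–365.

Rosseel, Y. and W. W. Loh (2024). A structural after measurement approach to structural equation modeling. *Psychological Methods 29*, 561–588.

Varin, C., N. Reid, and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica 21*, 5–42.

Xu, X., N. Reid, and L. Xu (2016). Note on information bias and efficiency of composite likelihood. *arXiv:1612.06967*.

## Appendix A Error bounds

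Parameters without hats are true values. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|X\|_2=(EX^2)^{1/2}$. For a function $X$ of one response vector, $\Delta_nX$ is its sample mean minus its expectation. Sums over $l$ exclude $l=k$. *Block* $(k,l)$ is the set of item pairs joining scales $k$ and $l$.

Let $x_k$ and $t_k$ be the norms of the errors in the loadings and in the thresholds of scale $k$. Let $e_{kl}$ be the norm of the differences between the observed and true tables of block $(k,l)$, including $k=l$. For $k\ne l$, put

$$\boldsymbol D_{kl}=\hat\sigma_{kl}\hat{\boldsymbol\lambda}_k\hat{\boldsymbol\lambda}_l^\top-\sigma_{kl}\boldsymbol\lambda_k\boldsymbol\lambda_l^\top,\qquad d_{kl}=|\boldsymbol D_{kl}|+t_k+t_l+e_{kl}.$$

All these quantities are bounded by a constant, and $Ee_{kl}^4\le C/n^2$.

### A.1 Global inequalities

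The parameter $\vartheta=(\boldsymbol\tau,\boldsymbol\tau',\rho)$ of a table ranges over the compact convex set $\mathcal T^2\times[-\bar\sigma\bar\lambda^2,\bar\sigma\bar\lambda^2]$. On this set the cell probabilities are smooth and bounded away from zero. The margins determine the thresholds through $\Phi^{-1}$, and $\partial_\rho\pi_{11}$ is a bivariate normal density, which is bounded below. Hence $\vartheta\mapsto\pi(\vartheta)$ is bi-Lipschitz, and the Kullback–Leibler divergence between two tables is comparable to the squared distance between their parameters.

Let $\vartheta_{ij}$ be the true value and $e=|f_{ij}-\pi(\vartheta_{ij})|$. The difference $\psi_{ij}(\vartheta)-\psi_{ij}(\vartheta_{ij})$ equals minus this divergence plus $O(e|\vartheta-\vartheta_{ij}|)$. Therefore

$$-C(e^2+|\vartheta-\vartheta_{ij}|^2)\le\psi_{ij}(\vartheta)-\psi_{ij}(\vartheta_{ij})\le Ce^2-c|\vartheta-\vartheta_{ij}|^2. \tag{8}$$

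For three distinct items of one scale, $\lambda_i^2=\rho_{ij}\rho_{ij'}/\rho_{jj'}$. The squared errors of the correlations within scale $k$ thus sum to at least $cx_k^2$. Summing (8) and using $\mathrm{pl}_w(\hat{\boldsymbol\theta})\ge\mathrm{pl}_w(\boldsymbol\theta)$ gives, for both estimators,

$$\sum_kx_k^2+(1+wq)\sum_kt_k^2+w\sum_{k\ne l}d_{kl}^2\le C\Big(\sum_ke_{kk}^2+w\sum_{k\ne l}e_{kl}^2\Big).$$

The right side has $L^2$ norm at most $Cq(1+wq)/n$. Consequently,

$$\mathcal E\le C\frac{1+wq}{n},\qquad \Big\|\sum_kt_k^2\Big\|_2\le C\frac qn,\qquad \frac wq\sum_{k\ne l}Ed_{kl}^2\le C\frac{1+wq}{n}. \tag{9}$$

Since $\mathcal E\le C$, this proves the upper bound in Theorem 1. The same argument applied to one scale gives the bound $C/n$ for separate fits. Corollary 1 also follows, because $wq\asymp1$ when $\alpha=1/2$, and $|\hat\sigma_{kl}-\sigma_{kl}|\le C(d_{kl}+x_k+x_l)$.

For UPML, replacing $\hat\sigma_{kl}$ alone by $\sigma_{kl}$ is feasible and cannot increase the objective. By (8),

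$$d_{kl}\le C\{e_{kl}+t_k+t_l+|\sigma_{kl}|(x_k+x_l)\}\qquad\text{(UPML)}. \tag{10}$$

Finally, we use the van Trees inequality (Gill and Levit, 1995). For a scalar parameter of a smooth model, take a smooth prior density that vanishes at the ends of its interval. The Bayes risk of any estimator is then at least the reciprocal of the expected sample information plus the information of the prior. Take $\boldsymbol\Sigma=\boldsymbol I_q$, and give the first loading of each scale an independent copy of a fixed such prior with finite information. The sample information for each of these loadings is at most $Cn$. Conditioning on the other loadings and averaging over scales shows that every estimator satisfies

$$\mathcal R(1)\ge c/n. \tag{11}$$

### A.2 Estimating equations

Put $z_i=E(Y_i^*\mid Y_i)$. This is a bounded, centred, strictly increasing function of $Y_i$, with variance $v_i\ge c$. Let $\boldsymbol z_k$ collect the $z_i$ of scale $k$, and let $\boldsymbol V_k$ be the diagonal matrix of their variances. Define

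$$\boldsymbol N_{kl}=\Delta_n(\boldsymbol z_k\boldsymbol z_l^\top),\qquad \omega_k=\boldsymbol\lambda_k^\top\boldsymbol V_k\boldsymbol\lambda_k,\qquad\hat\omega_k=\hat{\boldsymbol\lambda}_k^\top\boldsymbol V_k\hat{\boldsymbol\lambda}_k.$$

Note that $|\boldsymbol N_{kl}|\le Ce_{kl}$.

Let $\hat{\boldsymbol G}_{kl}$ be the matrix of the derivatives $\partial_\rho\psi_{ij}$ in block $(k,l)$, evaluated at the estimate. Let $\mathcal I_{ij}\asymp1$ be the Fisher information for $\rho$ in the true table. The derivative vanishes at the true parameter and the true table, so Taylor expansion gives

$$(\hat{\boldsymbol G}_{kl})_{ij}=-\mathcal I_{ij}(\boldsymbol D_{kl})_{ij}+O(e_{kl}+t_k+t_l+d_{kl}^2). \tag{12}$$

At $\rho=0$, the score for $\rho$ is $z_iz_j$, its information is $v_iv_j$, and it is orthogonal to the threshold scores. The coefficients of the linear terms in the expansion are Lipschitz in the true $\rho$. Hence

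$$\hat{\boldsymbol G}_{kl}=\boldsymbol N_{kl}-\boldsymbol V_k\boldsymbol D_{kl}\boldsymbol V_l+O\{(|\sigma_{kl}|+d_{kl})d_{kl}\}. \tag{13}$$

In particular, when $\sigma_{kl}=0$,

$$\frac{\hat{\boldsymbol\lambda}_k^\top\hat{\boldsymbol G}_{kl}\hat{\boldsymbol\lambda}_l}{\hat\omega_k\hat\omega_l}=\frac{\boldsymbol\lambda_k^\top\boldsymbol N_{kl}\boldsymbol\lambda_l}{\omega_k\omega_l}-\hat\sigma_{kl}+O\{d_{kl}^2+e_{kl}(x_k+x_l)\}. \tag{14}$$

Let $\boldsymbol\Gamma_k$ be the gradient of the within-scale terms with respect to $\boldsymbol\lambda_k$, evaluated at the estimate. It satisfies $|\boldsymbol\Gamma_k|\le C(x_k+t_k+e_{kk})$. If $x_k<\kappa$, then $\hat{\boldsymbol\lambda}_k$ is interior, and for both estimators

$$\boldsymbol\Gamma_k+w\sum_l\hat\sigma_{kl}\hat{\boldsymbol G}_{kl}\hat{\boldsymbol\lambda}_l=\mathbf 0.$$

Choose a non-random unit vector $\boldsymbol u_k$ orthogonal to $\boldsymbol V_k\boldsymbol\lambda_k$. Then $\boldsymbol u_k^\top\boldsymbol V_k\boldsymbol D_{kl}=O(|\hat\sigma_{kl}|x_k)$. Also $|\hat\sigma_{kl}|\le C(|\sigma_{kl}|+d_{kl})$. Multiplying the last display by $\boldsymbol u_k^\top$ and using (13), we obtain on $\{x_k<\kappa\}$

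$$w\Big|\sum_l\hat\sigma_{kl}\boldsymbol u_k^\top\boldsymbol N_{kl}\hat{\boldsymbol\lambda}_l\Big|\le C\Big\{x_k+t_k+e_{kk}+w\sum_l(\sigma_{kl}^2+d_{kl}^2)(x_k+d_{kl})\Big\}. \tag{15}$$

No stationarity in $\boldsymbol\Sigma$ was used, so (15) holds whether or not the definiteness constraint binds.

### A.3 Weakly correlated factors

Fix any admissible item parameters, a number $0<a\le1/2$, and an integer $h\le q/2$ with $wh\ge1$. For PML we require $h=\lfloor q/2\rfloor$.

Form $\lfloor q/(2h)\rfloor$ independent groups of $2h$ factors, and leave any remaining factors independent. Within a group, set $\sigma_{kl}=b_kb_l$, with $b_k=a$ for $h$ *focal* scales and $b_k=1/2$ for the others. The matrix is positive definite, its eigenvalues are at most $2h$, and at least $q/4$ scales are focal.

For focal $k$, put

$$S_k=\sum_l\sigma_{kl}\boldsymbol u_k^\top\boldsymbol N_{kl}\boldsymbol\lambda_l=a\,\Delta_n(UX),\qquad U=\boldsymbol u_k^\top\boldsymbol z_k,\qquad X=\sum_{l\text{ in the group of }k}b_l\boldsymbol\lambda_l^\top\boldsymbol z_l.$$

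Clearly $|UX|\le Ch$. We claim that $\mathrm{Var}(UX)\ge ch^2$. Represent the factors of the group as $\xi_l=b_l\xi_0+$ independent noise, with $\xi_0$ standard normal. Conditioning on all factors and on all responses outside scale $k$ gives

$$\mathrm{Var}(UX)\ge E\{X^2\,\mathrm{Var}(U\mid\xi_k)\}\ge cE\big[\{E(X\mid\xi_0)\}^2\mathbf 1_{\{|\xi_0|\le1\}}\big].$$

The second inequality holds because $X$ and $\xi_k$ are independent given $\xi_0$, and $E\{\mathrm{Var}(U\mid\xi_k)\mid\xi_0\}\ge c$ for $|\xi_0|\le1$. Each $E(z_j\mid\xi_0)$ is increasing in $\xi_0$, with slope at least $c$ on $[-1,1]$ when $b_l=1/2$. Thus $E(X\mid\xi_0)$ has slope at least $ch$ there, which proves the claim.

It follows that $ES_k^2\asymp a^2h^2/n$ and $ES_k^4\le Ca^4h^4/n^2$. Hölder's inequality gives $E|S_k|\ge cah/\sqrt n$. Since $\mathbf 1_{\{x_k\ge\kappa\}}\le x_k/\kappa$,

$$E\big(|S_k|\mathbf 1_{\{x_k<\kappa\}}\big)\ge\frac{ah}{\sqrt n}(c-C\|x_k\|_2). \tag{16}$$

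Dividing one row of $\boldsymbol D_{kl}$ by the corresponding estimated loading shows that $\hat\sigma_{kl}\hat{\boldsymbol\lambda}_l=\sigma_{kl}\boldsymbol\lambda_l+O(d_{kl}+|\sigma_{kl}|x_k)$. Substitute this in (15) and use $|\sigma_{kl}|x_kd_{kl}\le C\sigma_{kl}^2x_k+d_{kl}^2$. On $\{x_k<\kappa\}$, this gives

$$w|S_k|\le C\Big\{(1+wha^2)x_k+t_k+e_{kk}+w\sum_ld_{kl}^2+wa^2\sum_{l\text{ in the group of }k}d_{kl}\Big\}.$$

Take expectations and average over focal $k$. The last sum has average expectation at most $Ch(\mathcal E^{1/2}+n^{-1/2})$. This follows from (9) when $h=\lfloor q/2\rfloor$, and from (9) and (10) for UPML with any $h$. The other terms are controlled by (9). By (16), either $\mathcal E\ge c$ or

$$\frac{wha}{\sqrt n}\le C\Big\{(1+wha^2)(\mathcal E^{1/2}+n^{-1/2})+\frac{wq}{n}\Big\}. \tag{17}$$

To finish Theorem 1, take $h=\lfloor q/2\rfloor$ and $a=\max\{(wh)^{-1/2},Kn^{-1/2}\}$. Since $q\le3h$, a large constant $K$ makes the last term in (17) at most half the left side. Since $wha^2\ge1$, we obtain

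$$\mathcal E^{1/2}+n^{-1/2}\ge\frac{c}{a\sqrt n}.$$

When $n$ and $wq$ exceed a large constant $C_0$, we have $a\le1/2$ and the term $n^{-1/2}$ can be absorbed. Hence $\mathcal E\ge c\min\{1,wq/n\}$. In the remaining cases (11) suffices. The second form in (5) follows from (3). This proves Theorem 1.

### A.4 Independent factors

Consider UPML with $\boldsymbol\Sigma=\boldsymbol I_q$ and the same item parameters in every scale. Drop the index from $\boldsymbol\lambda_k,\boldsymbol V_k,\omega_k$ and $\boldsymbol u_k$, and let $\boldsymbol\Psi=\mathrm{Cov}(\boldsymbol z_k)$.

We first choose $\boldsymbol\lambda$. For fixed thresholds, $\boldsymbol\Psi$ is analytic in $\boldsymbol\lambda\in(0,1)^r$, with $\Psi_{ii}=v_i$ and $\Psi_{ij}=v_iv_j\lambda_i\lambda_j+O(\lambda_i^2\lambda_j^2)$. Along a ray $\boldsymbol\lambda=s\boldsymbol\mu$, as $s\to0$,

$$\frac{(\boldsymbol\Psi\boldsymbol\lambda)_i}{v_i\lambda_i}=1+s^2\sum_{j\ne i}v_j\mu_j^2+O(s^4).$$

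The ratios for $i=1,2$ are therefore different analytic functions, and they differ almost everywhere. Fix an admissible $\boldsymbol\lambda$ at which they differ. Then $\boldsymbol\Psi\boldsymbol\lambda$ is not parallel to $\boldsymbol V\boldsymbol\lambda$, so we may choose $\boldsymbol u\perp\boldsymbol V\boldsymbol\lambda$ with $\boldsymbol u^\top\boldsymbol\Psi\boldsymbol\lambda>0$.

Next we need fourth moments. Replace the item parameters of scale $k$ and all its correlations by their true values. This cannot increase the objective, so (8) gives

$$(1+wq)t_k^2\le C\Big\{e_{kk}^2+w\sum_l(e_{kl}^2+t_l^2)\Big\}.$$

By (9), $Et_k^4\le C/n^2$. By (10), $Ed_{kl}^4\le C/n^2$.

If $|\hat\sigma_{kl}|<\bar\sigma$, the left side of (14) is zero. Otherwise $d_{kl}\ge c$. In both cases,

$$\hat\sigma_{kl}=\omega^{-2}\boldsymbol\lambda^\top\boldsymbol N_{kl}\boldsymbol\lambda+O\{d_{kl}(d_{kl}+x_k+x_l)\}.$$

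Put $T_k=\omega^{-2}\sum_l(\boldsymbol\lambda^\top\boldsymbol N_{kl}\boldsymbol\lambda)(\boldsymbol u^\top\boldsymbol N_{kl}\boldsymbol\lambda)$. Then (15) yields

$$w|T_k|\le C\Big\{x_k+t_k+e_{kk}+w\sum_ld_{kl}^2(d_{kl}+x_k+x_l)\Big\}.$$

This also holds on $\{x_k\ge\kappa\}$, because $|T_k|\le C\sum_ld_{kl}^2$. Independence of the scales gives

$$ET_k=\frac{q-1}{n\omega^2}(\boldsymbol u^\top\boldsymbol\Psi\boldsymbol\lambda)(\boldsymbol\lambda^\top\boldsymbol\Psi\boldsymbol\lambda)\ge c\frac qn.$$

Take expectations, apply the Cauchy–Schwarz inequality, and average over $k$. The result is

$$\frac{wq}{n}\le C\Big(1+\frac{wq}n\Big)(\mathcal E^{1/2}+n^{-1/2}).$$

Together with (11), this shows that

$$\mathcal R(1)\ge c\min\{1,(wq/n)^2\}. \tag{18}$$

For the lower bound in Theorem 2, only the term $wL/n$ remains, and by (18) we may assume $wq\le n$. Let $h=\lfloor L/2\rfloor$. If $wh<4$, then $wL\le10$ and (11) suffices. Otherwise apply Appendix A.3 with $a=(wh)^{-1/2}$. Either $\mathcal R(L)\ge c$, or (17), (11) and (18) give $\sqrt{wh/n}\le C\mathcal R(L)^{1/2}$. This proves the lower bound in (6).

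### A.5 Upper bound for the unconstrained estimator

By (9), we may assume $wq\ge1$. We hold the thresholds at their estimates and profile out each correlation.

Fix a block with $k\ne l$, and drop its indices from $\sigma$, $e$ and $\boldsymbol D$. Put

$$t=t_k+t_l,\qquad x=x_k+x_l,\qquad\eta=e+t_kt_l+|\sigma|t,\qquad \boldsymbol R=\sigma\boldsymbol\lambda_k\boldsymbol\lambda_l^\top.$$

For an $r\times r$ matrix $\boldsymbol M$ of item correlations, define

$$B(\boldsymbol M)=\sum_{i,j}\psi_{ij}(\hat{\boldsymbol\tau}_i,\hat{\boldsymbol\tau}_j,M_{ij}),\qquad F(\boldsymbol\mu,\boldsymbol\mu')=\max_{|s|\le\bar\sigma}B(s\boldsymbol\mu\boldsymbol\mu'^\top).$$

For UPML, $F(\hat{\boldsymbol\lambda}_k,\hat{\boldsymbol\lambda}_l)=B(\boldsymbol R+\boldsymbol D)$. We shall bound $\Xi_{kl}=F(\hat{\boldsymbol\lambda}_k,\hat{\boldsymbol\lambda}_l)-F(\boldsymbol\lambda_k,\boldsymbol\lambda_l)$.

*Step 1: the gradient.* Let $\boldsymbol G=\nabla B(\boldsymbol R)$, and let $\boldsymbol G^0$ be $\Delta_n$ applied to the matrix of true scores for $\rho$. Then

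$$\boldsymbol G=\boldsymbol G^0+O(et+t_kt_l+|\sigma|t),\qquad|\boldsymbol G|\le C\eta. \tag{19}$$

To see this, split each observed table into its sampling error and its true value. The sampling error contributes $G^0_{ij}+O(et)$. The true table contributes a smooth function of the thresholds and the true $\rho$. This function vanishes for every $\rho$ when both estimated threshold vectors are correct, so it differs from its value at $\rho=0$ by $O(|\sigma|t)$. At $\rho=0$ it is a product of two univariate means, of orders $t_k$ and $t_l$.

*Step 2: the curvature.* There is a constant $\eta_0>0$ such that, when $\eta\le\eta_0$,

$$B(\boldsymbol R+\boldsymbol D)-B(\boldsymbol R)\le C\eta|\boldsymbol D|-c|\boldsymbol D|^2, \tag{20}$$

and $B$ is uniformly strongly concave in a fixed neighbourhood of $\boldsymbol R$.

For one pair, write $\psi(\rho)=\psi_{ij}(\hat{\boldsymbol\tau}_i,\hat{\boldsymbol\tau}_j,\rho)$ and consider

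$$\frac{\psi(\rho)-\psi(\rho_{ij})-\psi'(\rho_{ij})(\rho-\rho_{ij})}{(\rho-\rho_{ij})^2}.$$

This extends to a continuous function of $\rho$, the true parameters, the estimated thresholds and the table, all of which range over compact sets. By compactness and (19), it suffices to show that it is negative whenever the analogue of $\eta$ for this pair is zero.

In that case the table equals its true value, and there are two possibilities. If both threshold vectors are correct, (8) applies. Otherwise $\rho_{ij}=0$ and one vector, say that of item $j$, is correct. The fitted margin of item $i$ does not depend on $\rho$. So $\psi(0)-\psi(\rho)$ is an average of the divergences between the fitted conditional laws of $Y_j$ given $Y_i$ at correlations $0$ and $\rho$. The weights are the true marginal probabilities of $Y_i$, which are comparable to the fitted ones. The average is therefore comparable to the divergence between the two fitted tables, and is at least $c\rho^2$. This proves the claim.

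*Step 3: the profile.* Write $\hat{\boldsymbol\lambda}_k=a_k(\boldsymbol\lambda_k+\boldsymbol\zeta_k)$ with $\boldsymbol\zeta_k\perp\boldsymbol\lambda_k$. Positivity of the loadings gives $a_k\asymp1$ and $|\boldsymbol\zeta_k|\le Cx_k$. Put $\zeta=|\boldsymbol\zeta_k|+|\boldsymbol\zeta_l|$, $s=\hat\sigma_{kl}a_ka_l$, and

$$\boldsymbol M_0=\boldsymbol\lambda_k\boldsymbol\lambda_l^\top,\qquad\boldsymbol M_1=\boldsymbol\zeta_k\boldsymbol\lambda_l^\top+\boldsymbol\lambda_k\boldsymbol\zeta_l^\top,\qquad\boldsymbol M_2=\boldsymbol\zeta_k\boldsymbol\zeta_l^\top.$$

These matrices are mutually orthogonal, $|\boldsymbol M_1|\asymp\zeta$, and $\boldsymbol D=(s-\sigma)\boldsymbol M_0+s(\boldsymbol M_1+\boldsymbol M_2)$. Therefore

$$|s-\sigma|+|s|\zeta+|\sigma|\zeta\le C|\boldsymbol D|. \tag{21}$$

Let $\Pi$ be the projection onto the orthogonal complement of $\boldsymbol M_0$ in the inner product with weights $\mathcal I_{ij}$. It is non-random and bounded. Since $\Pi\boldsymbol M_1-\boldsymbol M_1$ is a multiple of $\boldsymbol M_0$, we have $|\Pi\boldsymbol M_1|\ge|\boldsymbol M_1|$. We claim that

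$$\Xi_{kl}\le\sigma\langle\boldsymbol G,\Pi\boldsymbol M_1\rangle-c\sigma^2\zeta^2+C\eta^2x. \tag{22}$$

Choose a large constant $K$, and then decrease $\eta_0$ as needed. There are three cases.

(i) Suppose $\eta>\eta_0$. The function $F$ is Lipschitz, so the left side and the first two terms on the right are all $O(x)$. The last term absorbs them.

(ii) Suppose $\eta\le\eta_0$ and $|\boldsymbol D|>K\eta$. Since $F(\boldsymbol\lambda_k,\boldsymbol\lambda_l)\ge B(\boldsymbol R)$, (20) gives $\Xi_{kl}\le-c|\boldsymbol D|^2$. By (19) and (21), the linear term in (22) is $O(|\boldsymbol D|^2/K)$, and $\sigma^2\zeta^2\le C|\boldsymbol D|^2$. So (22) holds for large $K$.

(iii) Suppose $\eta\le\eta_0$ and $|\boldsymbol D|\le K\eta$. Write $\boldsymbol D=\gamma\boldsymbol M_0+\Pi\boldsymbol D$, where $|\gamma|\le C\eta$. For small $\eta_0$, we have $|\sigma+\gamma|\le\bar\sigma$ and strong concavity applies. Thus

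$$\Xi_{kl}\le B(\boldsymbol R+\boldsymbol D)-B(\boldsymbol R+\gamma\boldsymbol M_0)\le\langle\nabla B(\boldsymbol R+\gamma\boldsymbol M_0),\Pi\boldsymbol D\rangle-c|\Pi\boldsymbol D|^2.$$

The gradient has entries $G_{ij}-\gamma\mathcal I_{ij}(\boldsymbol M_0)_{ij}+O\{\eta(t+\eta)\}$. Its middle term is orthogonal to $\Pi\boldsymbol D$. By (21), $\Pi\boldsymbol D=\sigma\Pi\boldsymbol M_1+O(\eta\zeta)$. Since $(t+\eta)(|\sigma|+\eta)\le C\eta$, the inner product equals $\sigma\langle\boldsymbol G,\Pi\boldsymbol M_1\rangle+O(\eta^2\zeta)$. Finally, $|\Pi\boldsymbol D|^2\ge c\sigma^2\zeta^2-C\eta^2\zeta^2$. This proves (22).

Now replace $\boldsymbol G$ by $\boldsymbol G^0$ using (19). We have $|\sigma|\zeta et\le C\eta^2x$, and Young's inequality handles $|\sigma|\zeta(t_kt_l+|\sigma|t)$. Hence

$$\Xi_{kl}\le\sigma\langle\boldsymbol G^0,\Pi\boldsymbol M_1\rangle-c\sigma^2\zeta^2+C(e^2x+t_k^2t_l^2+\sigma^2t^2). \tag{23}$$

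*Step 4: the linear terms.* Summed over blocks, the linear terms in (23) equal $\sum_k\boldsymbol\zeta_k^\top\boldsymbol A_k$, where

$$\boldsymbol A_k=\Delta_n\sum_l\sigma_{kl}\,\boldsymbol g_{kl}(\mathbf Y_k,\mathbf Y_l).$$

Here $\mathbf Y_k$ holds the responses to scale $k$. Each coordinate of $\boldsymbol g_{kl}$ is a linear combination of the true scores of the block, with bounded non-random coefficients. Put $\beta_k=\sum_l\sigma_{kl}^2$, so that $\beta_k\le(\boldsymbol\Sigma^2)_{kk}\le L$. We show that

$$E|\boldsymbol A_k|^2\le CL\beta_k/n. \tag{24}$$

We use the standard inequality

$$\mathrm{Var}\sum_lg_l(\mathbf Y_l)\le L\sum_l\mathrm{Var}\,g_l(\mathbf Y_l).$$

To verify it, note that the terms are independent given $\boldsymbol\xi$, and expand their conditional means in normalised Hermite polynomials. The polynomials of degree $j\ge1$ have as covariance matrix the $j$th entrywise power of $\boldsymbol\Sigma$. Its eigenvalues are at most $L$, by the Schur product theorem applied to $L\boldsymbol I_q-\boldsymbol\Sigma$.

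For a fixed response pattern $\mathbf c$, we have $E\boldsymbol g_{kl}(\mathbf c,\mathbf Y_l)=O(|\sigma_{kl}|)$, because each score is $z_iz_j+O(|\sigma_{kl}|)$. Therefore

$$E\Big|\sum_l\sigma_{kl}\boldsymbol g_{kl}(\mathbf c,\mathbf Y_l)\Big|^2\le C(L\beta_k+\beta_k^2)\le CL\beta_k.$$

Summing over the $m^r$ patterns bounds the second moment at the random pattern $\mathbf Y_k$, which gives (24).

*Step 5: summation.* Compare the estimate with the point that has the true loadings, the estimated thresholds and re-maximised correlations. By (8), the terms within scale $k$ favour the estimate by at most $C(e_{kk}^2+t_k^2)-cx_k^2$. Optimality and (23) give

$$c\sum_k(x_k^2+w\beta_k|\boldsymbol\zeta_k|^2)\le w\sum_k\boldsymbol\zeta_k^\top\boldsymbol A_k+C\sum_k\Big\{e_{kk}^2+(1+wL)t_k^2+wx_k\sum_le_{kl}^2\Big\}+Cw\Big(\sum_kt_k^2\Big)^2.$$

Apply Young's inequality to the terms linear in $\boldsymbol\zeta_k$ and $x_k$. With the convention $0/0=0$,

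$$\sum_kx_k^2\le C\sum_k\Big\{\frac{w|\boldsymbol A_k|^2}{\beta_k}+e_{kk}^2+(1+wL)t_k^2+\Big(w\sum_le_{kl}^2\Big)^2\Big\}+Cw\Big(\sum_kt_k^2\Big)^2.$$

By (9) and (24),

$$\mathcal E\le C\Big\{\frac{1+wL}{n}+\Big(\frac{wq}{n}\Big)^2+\frac{wq}{n^2}\Big\}.$$

Since $wq\ge1$, the last term is at most the preceding one. This completes the proof of Theorem 2.

## Appendix B The constraint on the latent correlations

The matrix in Theorem 3 has eigenvalues at most 2. Both upper bounds in (7) therefore follow from Theorems 1 and 2. It remains to prove the lower bound for PML.

### B.1 Optimality condition

Define a symmetric matrix $\boldsymbol Z$ by

$$Z_{kk}=-\frac{\hat{\boldsymbol\lambda}_k^\top\boldsymbol\Gamma_k}{\hat\omega_k^2},\qquad Z_{kl}=-\frac{\hat{\boldsymbol\lambda}_k^\top\hat{\boldsymbol G}_{kl}\hat{\boldsymbol\lambda}_l}{\hat\omega_k\hat\omega_l}.$$

Its restriction to $\mathcal K=\{k:x_k<\kappa\}$ is positive semidefinite. Indeed, take $\boldsymbol y$ supported on $\mathcal K$. For small $s\ge0$, the parameters

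$$\boldsymbol\lambda_k(s)=(1+sy_k^2)^{1/2}\hat{\boldsymbol\lambda}_k,\qquad\sigma_{kl}(s)=\frac{\hat\sigma_{kl}+sy_ky_l}{(1+sy_k^2)^{1/2}(1+sy_l^2)^{1/2}}$$

are feasible. The derivative of the objective at $s=0$ is $-\frac12\sum_{k,l=1}^qy_k\hat\omega_kZ_{kl}\hat\omega_ly_l$, and it cannot be positive.

Index the couples by $a$ and $b$. For $a=(k,k')$, put

$$\bar x_a=x_k+x_{k'},\qquad \bar t_a=t_k+t_{k'}+e_{kk}+e_{k'k'}+e_{kk'},\qquad \bar e_a^2=\sum_{l=1}^q(e_{kl}^2+e_{k'l}^2).$$

Call the couple *interior* if $k,k'\in\mathcal K$. For such a couple, semidefiniteness gives

$$2|Z_{kk'}|\le Z_{kk}+Z_{k'k'}\le C(\bar x_a+\bar t_a).$$

Moreover, $\boldsymbol D_{kk'}=(\hat\sigma_{kk'}-\sigma_{kk'})\hat{\boldsymbol\lambda}_k\hat{\boldsymbol\lambda}_{k'}^\top+O(\bar x_a)$. Substituting this in (12) and using the bound on $Z_{kk'}$, we obtain

$$1-\hat\sigma_{kk'}\le\varepsilon+C(\bar x_a+\bar t_a+d_{kk'}^2). \tag{25}$$

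### B.2 Noise in the nearly null directions

Let $\boldsymbol c_a\in\mathbb R^q$ have entries $1$ at $k$, $-1$ at $k'$, and zero elsewhere. Put

$$X_a=\boldsymbol\lambda_k^\top\boldsymbol z_k/\omega_k-\boldsymbol\lambda_{k'}^\top\boldsymbol z_{k'}/\omega_{k'}.$$

The $X_a$ are independent, centred and bounded. Their variances are at least $c$, because the items are conditionally independent given the factors. Let $\boldsymbol W$ have zero diagonal and off-diagonal entries $W_{ab}=\Delta_n(X_aX_b)$. By (14), for $a\ne b$,

$$W_{ab}=\boldsymbol c_a^\top\hat{\boldsymbol\Sigma}\boldsymbol c_b-\boldsymbol c_a^\top\boldsymbol Z\boldsymbol c_b+O\Big[\sum_{k\in a,\,l\in b}\{d_{kl}^2+e_{kl}(x_k+x_l)\}\Big]. \tag{26}$$

We bound the nuclear norm $\|\boldsymbol W\|_*$, the sum of the singular values, using two facts. It is at most the sum of the Euclidean norms of the rows, or of the columns. The off-diagonal part of a positive semidefinite matrix has nuclear norm at most twice the trace.

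On interior couples, the first two matrices on the right of (26) are positive semidefinite, and Appendix B.1 bounds their diagonals. Split the remainder into three matrices, corresponding to $d_{kl}^2$, $e_{kl}x_k$ and $e_{kl}x_l$. Bound these entrywise, by rows and by columns, respectively. A couple that is not interior has $\bar x_a\ge\kappa$, so its row and column of $\boldsymbol W$ have norm at most $C\bar x_a\bar e_a$. Altogether,

$$\|\boldsymbol W\|_*\le C\Big[\sum_a\{\varepsilon+\bar t_a+\bar x_a(1+\bar e_a)\}+\sum_{k\ne l}d_{kl}^2\Big].$$

Since $E\bar e_a^2\le Cq/n\le C$, the bounds (9) give

$$E\|\boldsymbol W\|_*\le Cq\,(\varepsilon+n^{-1/2}+\mathcal E^{1/2}+q/n). \tag{27}$$

For a lower bound, note that $E\,\mathrm{tr}\,\boldsymbol W^2\ge cq^2/n$. In the expansion of $E\,\mathrm{tr}\,\boldsymbol W^4$, a term with four distinct indices is $O(n^{-3})$, because only products from a single respondent have non-zero mean. Each of the other $O(q^3)$ terms is $O(n^{-2})$. As $q\le n$, it follows that $E\,\mathrm{tr}\,\boldsymbol W^4\le Cq^3/n^2$. Hölder's inequality yields

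$$E\|\boldsymbol W\|_*\ge\frac{(E\,\mathrm{tr}\,\boldsymbol W^2)^{3/2}}{(E\,\mathrm{tr}\,\boldsymbol W^4)^{1/2}}\ge cq\sqrt{q/n}.$$

Compare this with (27). For small $c_0$ and large $C_0$, the terms $\varepsilon$, $n^{-1/2}$ and $q/n$ can all be absorbed. Hence $\mathcal E\ge cq/n$, which proves Theorem 3.

## Appendix C Calculations for the numerical illustration

We take $\mathcal T$ to contain zero in its interior. The true parameter is then interior, and both estimators have the usual sandwich covariance matrix as $n\to\infty$.

Code the responses as $Z_i=\pm1$. At zero thresholds, a pair has probabilities $\{1+\mu(\rho)Z_iZ_j\}/4$, where $\mu(\rho)=(2/\pi)\arcsin\rho$. Its score for $\rho$ is $\mu'(Z_iZ_j-\mu)/(1-\mu^2)$.

The model is invariant under exchanging items 1 and 2, and under reversing all responses. The direction $\lambda_1-\lambda_2$ is the only one that is odd under the first symmetry and even under the second. It is therefore an eigenvector of the expected Hessian.

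For $j>2$, evaluate

$$\gamma_j=\frac{\rho\mu'}{1-\mu^2},\qquad h_j=\rho\mu'\gamma_j$$

at $\rho=\rho_{1j}$, and let $w_j\in\{1,w\}$ be the weight of the pair $(1,j)$. The score in the direction of the contrast is $\sqrt2(Z_1-Z_2)\sum_{j>2}w_j\gamma_jZ_j$, and the eigenvalue of the negative expected Hessian is $2\sum_{j>2}w_jh_j$. Since $P(Z_1\ne Z_2)=1/3$, the asymptotic variance is

$$\frac23\cdot\frac{E\big\{(\sum_{j>2}w_j\gamma_jZ_j)^2\mid Z_1\ne Z_2\big\}}{(\sum_{j>2}w_jh_j)^2}. \tag{28}$$

For $j=3,4$, $\gamma_j=0.41350$ and $h_j=0.15198$. For $j>4$, $\gamma_j=0.047991$ and $h_j=0.0022979$.

The variable $U=E(Z_1\mid\xi_1)=2\Phi(\xi_1)-1$ is uniform on $(-1,1)$. Conditioning on $Z_1\ne Z_2$ multiplies its density by $3(1-U^2)/2$, so $E(Z_3Z_4\mid Z_1\ne Z_2)=1/5$. Setting $w=0$ in (28) gives $3\pi^2/10$, the value for the first scale alone.

For distinct $j,j'>2$, the function $E(Z_jZ_{j'}\mid\xi_1)$ is even and increasing in $|\xi_1|$. If one item belongs to the first scale, it is a product of two odd increasing functions. Otherwise the items disagree exactly when $|Y_j^*+Y_{j'}^*|<|Y_j^*-Y_{j'}^*|$. Given $\xi_1$, the sum and the difference are independent normal variables, and only the mean of the sum depends on $\xi_1$, to which it is proportional.

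The conditional moment in (28) is thus at least the value at $\xi_1=0$. It is at most the unconditional moment, because the reweighting decreases in $|\xi_1|$. The arcsine formula, applied to the partial and marginal correlations, gives the following bounds.

| Items $j,j'$ | Lower bound | Upper bound |
|---|---|---|
| Exactly one in the first scale | $0$ | $0.0478$ |
| Both in one other scale | $0.329$ | $1/3$ |
| In two different other scales | $0.155$ | $0.161$ |

For $w=1$, (28) is at least $\frac23(0.4103+5.168)/0.5706^2>11.4$. For $\alpha=1/2$, we have $w=3/116$, and (28) is at most $\frac23(0.4104+0.0114+0.0036)/0.3108^2<2.94$. These are the entries of Table 1.
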